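\documentclass[a4paper,preprint]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{bm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{Reversible Networks of Simple Majority Votes Have at Most Seven Inputs per Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomly connected majority vote networks merge exponentially many states in one step, a phenomenon called state concentration. We ask whether a suitably chosen wiring can avoid it. For synchronously updated threshold networks with weights $0$ and $\pm1$, we determine all the networks in which no two states merge, allowing arbitrary thresholds and arbitrary numbers of inputs. Up to permutations and sign changes, their weight matrices are direct sums of six types of block: truncated Walsh matrices of orders 1, 3, and 7, and conference matrices of orders 4, 6, and 8. Hence no unit can have more than seven inputs. If the number of inputs per unit is bounded, the exponent of state concentration is positive exactly when a positive fraction of the units lies outside such blocks. Within this bounded class, every network whose units respond to the flip of one input with probability less than $5/16$ shows exponential state concentration, and the value $5/16$ is sharp.
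\end{abstract}
\maketitle

\section{Introduction}

Threshold elements with excitatory and inhibitory connections are standard models of neurons and genes. When only the sign of each interaction is known, the weights are commonly taken to be $0$ or $\pm1$ \cite{Bornholdt,Goles}. Like Kauffman nets \cite{Kauffman}, such networks usually lose information, because different states have the same successor.

Amari, Ando, Toyoizumi, and Masuda \cite{AATM} measured this loss by the exponent of state concentration, the growth rate of the number of initial states whose orbits merge with a given orbit. They interpreted a positive exponent as quickness. They found that random majority vote networks remain quick as the number of inputs grows, while the units become robust against the flip of an input. Their calculation averages over independently generated units. It therefore leaves open whether the concentration comes from the majority rule or from the randomness of the wiring. Can robust majority votes be wired so that no states merge?

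A network in which no states merge is called reversible. Reversible Boolean networks with any number of inputs can be built from two time slices \cite{CKZ}. Threshold networks with real weights can also be reversible, and can even pass through all states in one cycle \cite{Arimoto}. For weights of equal magnitude, the closest earlier work known to us is on majority multiplexing. Gordon and Barrett \cite{GB} used truncated Walsh matrices of orders 3 and 7, whose majority votes can be decoded without error by the transposed matrix. We cite that work from memory and claim no novelty for our statements about Walsh matrices themselves. Aaronson and Nguyen \cite{AN} studied orthogonal matrices that map many sign vectors to sign vectors, a rigidity problem in which no thresholding occurs. We know of no earlier bound on the number of inputs that holds for arbitrary wiring.

In this paper, we classify the reversible threshold networks with weights $0$ and $\pm1$. We assume no symmetry, regularity, or sparsity, and no particular form of the inverse. Reversibility turns out to force the weight vectors to be orthogonal or nearly so. Orthogonality alone leaves many possibilities even for five inputs \cite{CRS,LMT}, but only six types of block are reversible, and they have one, three, five, or seven inputs per unit. The proof is local. When the number of inputs is bounded, it also determines the exponent of state concentration of every individual network up to a factor that depends only on that bound and on the number of steps.

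\section{Model}

We consider $n$ units with state $\bm x\in\{1,-1\}^n$ and dynamics $\bm x(t+1)=f\bm x(t)$, where
\begin{equation}
f_i(\bm x)=\sgn(h_i-\theta_i),\qquad h_i=\sum_{j=1}^n w_{ij}x_j,\qquad w_{ij}\in\{0,1,-1\}.
\end{equation}
The thresholds $\theta_i$ are real numbers, and $\sgn 0=1$. We write $\bm w_i$ for the $i$th row of $W=(w_{ij})$. Row $i$ \emph{reads} column $j$ if $w_{ij}\ne0$, and $K_i$ is the number of columns that it reads. We denote by $\bm e_j$ the $j$th coordinate vector, and by $\bm 1$ and $J$ the vector and matrix of ones. All probabilities refer to a uniformly distributed $\bm x$, and $\bm y=f\bm x$ is the output.

We call unit $i$ a \emph{vote} if $K_i$ is odd and $f_i=\sgn h_i$. The distribution of $h_i$ is symmetric, with an atom at $0$ for even $K_i$ and atoms at $\pm1$ for odd $K_i$. Therefore, $y_i$ is unbiased if and only if unit $i$ is a vote.

The mean number of states that merge with a given state within $t$ steps, including that state itself, is
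\begin{equation}
S_t=2^{-n}\sum_{\bm x}\left|f^{-t}(f^t\bm x)\right|.
\end{equation}
The exponent in Ref.~\cite{AATM} is the growth rate of the ensemble average of $S_t$. For a sequence of individual networks, we put $c_t=\liminf_{n\to\infty}n^{-1}\ln S_t$. A network is \emph{reversible} if $f$ is a bijection. This is equivalent to $S_1=1$, and also to $\bm y$ being uniformly distributed.

Two matrices are \emph{equivalent} if they differ by permutations and sign changes of rows and of columns. For networks of votes, equivalence preserves reversibility. A \emph{component} of $W$ is the submatrix given by a connected component of the bipartite graph that joins each row to the columns it reads. Its row and column indices need not coincide, so different components may interact in the course of the dynamics.

Let $B_k$ be the Sylvester--Hadamard (Walsh) matrix of order $k+1$ with its row and column of ones deleted. A \emph{conference matrix} is a square matrix with orthogonal rows, one zero in each row and column, and entries $\pm1$ elsewhere. We call a component \emph{exceptional} if its units are votes and it is equivalent to a matrix in Table~\ref{tab}. Let $m$ be the number of rows outside the exceptional components.

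\begin{table}[h]
\caption{Exceptional components. The last column is the probability that flipping one input of a unit flips its output.}
\label{tab}
\begin{tabular}{|c|c|c|}\hline
Inputs per unit & Matrices & Flip probability\\ \hline
1 & $B_1$ & $1$\\
3 & $B_3$; conference matrices of order 4 & $1/2$\\
5 & conference matrices of order 6 & $3/8$\\
7 & $B_7$; conference matrices of order 8 & $5/16$\\ \hline
\end{tabular}
\end{table}

We prove two results for this model.

\medskip\noindent
\textbf{(A)} \emph{A network is reversible if and only if all its components are exceptional.}

\medskip\noindent
\textbf{(B)} \emph{If $K$ is a positive integer and $K_i\le K$ for all $i$, then for every $t\ge1$,}
\begin{equation}
2^{-7K^2}\,m\;\le\;\ln S_t\;\le\;t\,m\ln2 .
\label{eq:main}
\end{equation}

\section{Reversible blocks}\label{sec:blocks}

We first show that the matrices in Table~\ref{tab} satisfy
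\begin{equation}
\sgn\left(W^{\top}f\bm x\right)=\bm x\quad\text{for all }\bm x ,
\label{eq:inv}
\end{equation}
where the sign is taken componentwise. This identity is preserved by equivalence and implies reversibility.

\emph{Conference matrices.} Any row of a conference matrix of order $k+1$, taken with either sign, can be made the top row (row 0) of an equivalent matrix
\begin{equation}
W=\begin{pmatrix}\bm 1^{\top}&0\\ C&\bm 1\end{pmatrix},
\label{eq:conf}
\end{equation}
where $C$ has zero diagonal. Orthogonality gives
\begin{equation}
C\bm1=C^{\top}\bm1=\bm0,\qquad CC^{\top}=C^{\top}C=kI-J .
\label{eq:core}
\end{equation}
For $k=3,5,7$, such matrices exist by Paley's construction, in which $C_{ij}$ is the quadratic character of $i-j$ modulo $k$ \cite{Paley}.

For these $k$, every state has a row with $|h_i|\ge k-2$. This is trivial for $k=3$. For $k=5$, it follows from $\sum_ih_i^2=30>6$. For $k=7$, distinct rows satisfy $\|\bm w_i\pm\bm w_{i'}\|_1=8$, so $|h_i|+|h_{i'}|\le8$. The eight events $|h_i|\ge5$ are thus disjoint. Each has probability $16/128$, so they cover all states.

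Taking this row as row 0, we need only check $\bm x=(\bm1,\eta)$ and $\bm x=(\bm1-2\bm e_l,\eta)$, where $\eta=\pm1$. In the first case, $\bm y=(1,\eta\bm1)$ and $W^{\top}\bm y=(\bm1,k\eta)$. In the second case,
\begin{equation}
\bm y=(1,\;\eta\bm e_l-C\bm e_l),\qquad
W^{\top}\bm y=(2\cdot\bm1+\eta C^{\top}\bm e_l-k\bm e_l,\;\eta).
\end{equation}
In both cases, $W^{\top}\bm y$ has the signs of $\bm x$.

\emph{Truncated Hadamard matrices.} Let $W$ be obtained from a Hadamard matrix of order $k+1$ by deleting row 0 and column 0, both of which consist of ones. Denote the columns of the Hadamard matrix by $\chi_0,\ldots,\chi_k$. If $F$ is the set of negative entries of $\bm x$, then $\bm y$ agrees with $-\phi_F$ outside row 0, where
\begin{equation}
\phi_F=\sgn\Big(\chi_0+2\sum_{l\in F}\chi_l\Big).
\end{equation}
Hence $(W^{\top}\bm y)_j=1-\phi_F\cdot\chi_j$. The inner product is even, so Eq.~\eqref{eq:inv} holds at $\bm x$ if and only if
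\begin{equation}
\phi_F\cdot\chi_j>0\iff j\in F\qquad(1\le j\le k).
\label{eq:had}
\end{equation}
With componentwise products, we have $\phi_\emptyset=\chi_0$, $\phi_{\{a\}}=\chi_a$, and
\begin{equation}
2\phi_{\{a,b\}}=\chi_0+\chi_a+\chi_b-\chi_a\chi_b,\qquad
2\phi_{\{a,b,c\}}=\chi_a+\chi_b+\chi_c-\chi_a\chi_b\chi_c .
\label{eq:phi}
\end{equation}
The columns of a Walsh matrix form a group under multiplication, so Eq.~\eqref{eq:had} holds for $B_k$ whenever $|F|\le3$. By the symmetry $\bm x\to-\bm x$, this covers all states for $k=1,3,7$.

We have proved the ``if'' part of (A).

\section{Wiring of independent units}\label{sec:wiring}

To obtain (A) and (B) together, we allow $W$ to have fewer than $n$ rows in this section. We assume that $K_i\le K$ and that
\begin{equation}
\text{every set of at most $2K$ outputs is uniformly distributed.}
\tag{U}
\end{equation}
In particular, all the units are votes. A reversible network satisfies (U), and sign changes of rows and columns preserve (U).

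\emph{Pairs of units.} Suppose that two votes share $a$ inputs with equal weights and $b$ inputs with opposite weights, and that they have $c$ and $c'$ further inputs. Their correlation is
\begin{equation}
\Gamma(a,b)=E\left[\sgn(\alpha+\beta+\gamma)\,\sgn(\alpha-\beta+\gamma')\right],
\end{equation}
where $\alpha,\beta,\gamma,\gamma'$ are independent sums of $a,b,c,c'$ fair signs. Replacing $\gamma'$ by $-\gamma'$ shows that $\Gamma(b,a)=-\Gamma(a,b)$. Reversing the weight of one shared input in the second vote gives
\begin{equation}
\Gamma(a,b)-\Gamma(a-1,b+1)=2\Prob\{\tilde\alpha+\beta+\gamma=\tilde\alpha-\beta+\gamma'=0\},
\label{eq:step}
\end{equation}
where $\tilde\alpha$ is a sum of $a-1$ signs. Both sums on the right have an even number of terms. If $a-1$ and $b$ have different parities, then $c$ and $c'$ are odd, and the event can be realized with $|\tilde\alpha|+|\beta|=1$. If both are even, it can be realized with all four variables zero. If both are odd, it can be realized with $|\tilde\alpha|=|\beta|=1$ unless $c=c'=0$. Thus the difference in Eq.~\eqref{eq:step} vanishes only if $c=c'=0$ and $b$ is odd.

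Now let $\Gamma(a,b)=0$ with $a\ne b$, say $a>b$. All the $a-b$ nonnegative steps from $(a,b)$ to $(b,a)$ must vanish. Two consecutive steps cannot both vanish, so $a=b+1$, $b$ is odd, and $c=c'=0$.

We call two rows \emph{twins} if they read the same columns. Twins cannot be orthogonal, because they have an odd number of inputs. We conclude that rows that are not twins are orthogonal, and that twins have $k\equiv3\pmod4$ inputs and inner product $\pm1$.

\emph{Twin classes.} Let $T$ be a class of $r\ge1$ mutual twins with $k$ inputs; a row without a twin forms a class by itself. Since $k+1$ functions of $k$ bits cannot be uniformly distributed, (U) gives $r\le k$. Put $s=k+1-r\ge1$.

Choose the row signs so that each row of $T$ has an even number of negative entries. Any two of these rows then differ in an even number of places. Hence
\begin{equation}
h_i\equiv h_{i'}\pmod4\qquad(i,i'\in T)
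\label{eq:mod4}
\end{equation}
for every state, and the inner product of distinct rows is congruent to $k$ modulo 4, so it equals $-1$. The Gram matrix of $T$ is $(k+1)I-J$, with inverse $(I+J/s)/(k+1)$. It follows that the rows of $W$ are linearly independent.

For a column $j$ read by $T$, put $\sigma_j=\sum_{i\in T}w_{ij}$. The orthogonal projection of $\bm e_j$ onto the span of $T$ is $\sum_{i\in T}\lambda_{ij}w_{ij}\bm w_i$, where
\begin{equation}
\lambda_{ij}=\frac{1+w_{ij}\sigma_j/s}{k+1}.
\end{equation}
Its squared length is
\begin{equation}
\pi_{T,j}=\sum_{i\in T}\lambda_{ij}=\frac{r+\sigma_j^2/s}{r+s}.
\label{eq:pi}
\end{equation}
If $\pi_{T,j}<1$, then $|\sigma_j|<s$, and $\lambda_{ij}>0$ for all $i\in T$. If $r=1$, then $\lambda_{ij}=1/K_i$.

Let $R_j$ be the set of rows that read $j$. Different classes span orthogonal spaces, so the projection of $\bm e_j$ onto the row space of $W$ has squared length $\pi_j=\sum_{T\subset R_j}\pi_{T,j}\le1$. By Eq.~\eqref{eq:pi},
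\begin{equation}
|R_j|\le K+1\le 2K.
\label{eq:out}
\end{equation}

\emph{Saturated columns.} We call column $j$ \emph{saturated} if $\pi_j=1$. In this case, $\bm e_j$ equals its projection, so
\begin{equation}
x_j=\sum_{i\in R_j}\lambda_{ij}w_{ij}h_i,\qquad\sum_{i\in R_j}\lambda_{ij}=1 .
\end{equation}
Suppose that all these $\lambda_{ij}$ are positive. If $y_i=w_{ij}$ for every $i\in R_j$, then $1\ge x_j=\sum_i\lambda_{ij}|h_i|\ge1$, which forces $|h_i|=1$ throughout. By (U), this output pattern has probability $2^{-|R_j|}$. We obtain the main constraint,
\begin{equation}
\Prob\{x_j=1\text{ and }h_i=w_{ij}\text{ for all }i\in R_j\}=2^{-|R_j|}.
\label{eq:key}
\end{equation}

\emph{Rows with twins.} Let $r\ge2$, and suppose that every column $j$ read by $T$ is saturated. If $R_j=T$, then $|\sigma_j|=s$ by Eq.~\eqref{eq:pi}. Otherwise, each class in $R_j$ contributes less than 1 to $\pi_j$, and Eq.~\eqref{eq:key} applies. Some state then has $h_i=w_{ij}$ for all $i\in T$, and Eq.~\eqref{eq:mod4} gives $|\sigma_j|=r$. Summing the entries of the Gram matrix, we find
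\begin{equation}
rs=\sum_j\sigma_j^2\ge k\min(r,s)^2 .
\end{equation}
Because $r,s\le k$, this requires $\min(r,s)=1$, and hence $s=1$ and $r=k$. The rows of $T$ therefore span all vectors supported on their $k$ inputs. Every other row is orthogonal to them and so reads none of these columns. Thus $T$ is a $k\times k$ component, and $\sigma_j=\pm1$ for each of its columns.

\emph{Rows without twins.} Suppose that $j$ is saturated and that no row in $R_j$ has a twin. Put $d=|R_j|$, and let $V$ be the orthogonal complement of the rows in $R_j$. It has dimension $n-d$, and its vectors vanish at coordinate $j$. By Eq.~\eqref{eq:key}, it contains $2^{n-d}$ vectors $\bm x-\bm e_j$ whose other entries are all $\pm1$.

This is the case of equality in Odlyzko's bound on the number of sign vectors in a subspace \cite{Odlyzko}, and it determines the form of $V$. Choose $n-d$ coordinates that parametrize $V$. All their $2^{n-d}$ sign patterns must occur among the above vectors. Every remaining coordinate other than $j$ is then a linear form in these that takes only the values $\pm1$ on sign vectors. Its coefficient vector has $\ell_1$ and $\ell_2$ norms equal to 1, so the form is a single coordinate up to sign. After sign changes of columns, $V$ is therefore spanned by the indicator vectors of $n-d$ \emph{cells} that partition the columns other than $j$.

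Each row in $R_j$ sums to zero on each cell. Each row outside $R_j$ belongs to $V$ and is constant on each cell. If column $a$ lies in a cell of size $q$, projecting $\bm e_a$ onto $V^\perp$ gives
\begin{equation}
\sum_{i\in R_j\cap R_a}\frac1{K_i}=1-\frac1q,\qquad\text{whereas}\qquad\sum_{i\in R_j}\frac1{K_i}=1 .
\label{eq:overlap}
\end{equation}
All $K_i$ are odd, so $q$ is odd. Every row in $R_j$ consequently has at least one zero in the cell. By Eq.~\eqref{eq:overlap}, the number of these zeros, averaged over $i\in R_j$ with weights $1/K_i$, is $q\cdot(1/q)=1$. Thus every row in $R_j$ has exactly one zero in each cell, and
\begin{equation}
K_i=1+\sum_{\text{cells}}(q-1)=d\qquad(i\in R_j).
\label{eq:regular}
\end{equation}

Call two columns \emph{adjacent} if some row reads both. The neighbors of $j$ are the columns in cells with $q\ge3$. Each is read by rows carrying at least $2/3$ of the total weight of $R_j$. Hence any two neighbors of $j$ are adjacent. By Eq.~\eqref{eq:regular}, there are at most $3(d-1)/2$ neighbors.

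\emph{Components.} Suppose that all columns within distance two of $j$, including $j$, are saturated. If a row reading $j$ or a neighbor of $j$ has a twin, its class is a square component containing $j$. Otherwise, the preceding argument applies to $j$ and to each of its neighbors. A neighbor of a neighbor of $j$ is then $j$ or a neighbor of $j$, so these columns exhaust the component. By Eq.~\eqref{eq:regular}, all rows and columns of the component have $d$ nonzero entries, so it is square.

In either case, the component has at most $2K$ rows, and it is reversible by (U). We have proved the following.

\medskip\noindent
\textbf{(L)} \emph{Under (U), if all columns within distance two of $j$ are saturated, then the component of $j$ is square and reversible, and its columns are $j$ and the neighbors of $j$. All its rows and columns have the same odd number $k$ of nonzero entries. Either its rows are orthogonal, or they form one twin class with $k\ge3$.}

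\section{Bound on the number of inputs}\label{sec:bound}

We now show that a component as in (L) is exceptional. In this section, $W$ denotes that component.

We first identify its inverse by the argument behind Chow's theorem on threshold functions \cite{Chow}. For every state,
\begin{equation}
\|W\bm x\|_1=\bm x\cdot W^{\top}\bm y\le\|W^{\top}\bm y\|_1 .
\end{equation}
Both $\bm x$ and $\bm y$ are uniform, and all rows and columns have $k$ nonzero entries. The two sides thus have the same mean and are always equal. The entries of $W^{\top}\bm y$ are odd, so Eq.~\eqref{eq:inv} follows. In particular, $W^{\top}$ is also reversible.

\emph{One twin class.} Here $WW^{\top}=(k+1)I-J$, and the column sums are $\pm1$. Change column signs so that $W^{\top}\bm1=-\bm1$. Then $W\bm1=-WW^{\top}\bm1=-\bm1$, and bordering $W$ with ones gives a Hadamard matrix. Equation~\eqref{eq:had} must hold for every $F$.

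Take $F=\{a,b\}$ and expand $\chi_a\chi_b=\sum_j\mu_j\chi_j$. Orthogonality gives $\mu_0=\mu_a=\mu_b=0$, and Eqs.~\eqref{eq:had} and \eqref{eq:phi} give $\mu_j\ge0$ for the other $j$. Row 0 shows that $\sum_j\mu_j=1$, and comparing norms shows that $\sum_j\mu_j^2=1$. Hence $\chi_a\chi_b$ is itself a column. The columns form a group, $k+1$ is a power of two, and $W$ is equivalent to $B_k$.

If $k\ge15$, let $F$ index four independent elements of this group, and let $\chi_j$ be their product, so that $j\notin F\cup\{0\}$. Their sixteen sign patterns occur equally often among the rows. In $\phi_F\cdot\chi_j$, the patterns with nonzero sum cancel in opposite pairs, and the six patterns with zero sum contribute positively. Thus $\phi_F\cdot\chi_j=3(k+1)/8>0$, contrary to Eq.~\eqref{eq:had}. Only $B_3$ and $B_7$ remain.

\emph{Orthogonal rows.} The case $k=1$ gives $B_1$, so let $k\ge3$. The matrix $W^{\top}$ is reversible and has orthogonal rows, and all its columns are saturated. We apply Sec.~\ref{sec:wiring} to it. Choose any row of $W$ as row 0 and normalize it to $\bm w_0=(\bm1,\bm0)$. The other rows split into cells $P$ of odd sizes $q_P$. By (L), each of them shares an input with row 0, so $q_P\ge3$. After sign changes of rows,
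\begin{equation}
\bm w_i=(\bm v_i,\bm z_P)\quad(i\in P),\qquad
\sum_{i\in P}\bm v_i=\bm0,\qquad\sum_P(q_P-1)=k-1,
\label{eq:cells}
\end{equation}
and each of the first $k$ columns has exactly one zero in each cell. By Eq.~\eqref{eq:overlap}, $\bm z_P$ has $k_P=k/q_P$ nonzero entries.

Orthogonality to row 0 gives $\bm v_i\cdot\bm1=0$. For $i\in P$ and $i'\in P'\ne P$, we have $\bm v_i\cdot\bm v_{i'}=-\bm z_P\cdot\bm z_{P'}$. Summing over $i\in P$ yields
\begin{equation}
\bm v_i\cdot\bm v_{i'}=\bm z_P\cdot\bm z_{P'}=0 .
\label{eq:orth}
\end{equation}
We distinguish two cases according to the number of cells.

\emph{One cell.} Here $q_P=k$, and $W$ is a conference matrix, which we write as in Eq.~\eqref{eq:conf}. Assume $k\ge5$ and consider the two states $(\bm1-2\bm e_1-2\bm e_2,\pm1)$. Their successors are $(1,\bm p\pm\bm o)$, where
\begin{equation}
\bm p=-\tfrac12\left(C\bm e_1+C\bm e_2+C_{12}\bm e_1+C_{21}\bm e_2\right)
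\end{equation}
and $\bm o$ is the indicator vector of the rows with $C_{i1}+C_{i2}=0$. By Eq.~\eqref{eq:core}, $\bm o$ has $(k-1)/2$ ones, and $\|C^{\top}\bm o\|^2=(k^2-1)/4$.

Put $\epsilon=C_{12}C_{21}$ and $\tau_j=(C_{12}C_{1j}+C_{21}C_{2j})/2$. For $3\le j\le k$, we have
\begin{equation}
(W^{\top}\bm y)_j=2-\tau_j\pm(C^{\top}\bm o)_j .
\end{equation}
Equation~\eqref{eq:inv} requires both values to be at least 1, so $|(C^{\top}\bm o)_j|\le1-\tau_j$. Equation~\eqref{eq:core} also gives
\begin{equation}
\sum_{j\ge3}\tau_j=-1,\qquad\sum_{j\ge3}\tau_j^2=\frac{k-2-\epsilon}2,\qquad
(C^{\top}\bm o)_1=-(C^{\top}\bm o)_2=\frac{C_{12}-C_{21}}2 .
\end{equation}
Adding the squares of the entries of $C^{\top}\bm o$, we obtain
\begin{equation}
\frac{k^2-1}4\le(1-\epsilon)+k+\frac{k-2-\epsilon}2=\frac{3(k-\epsilon)}2\le\frac{3(k+1)}2 .
\end{equation}
Therefore $k\le7$.

\emph{Several cells.} We show that this case cannot occur. Here $q_P<k$, so each $k_P$ is odd and at least 3, and $k\ge9$.

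At the state $(\bm1,\bm\eta)$, we have $h_i=\bm z_P\cdot\bm\eta$ for $i\in P$. The output is constant on each cell, so $(W^{\top}\bm y)_j=1$ for $j\le k$. Call $P$ \emph{active} if $\rho_P=\bm z_P\cdot\bm\eta$ equals $\pm1$.

Now flip an input $l\le k$. Only outputs in active cells can change, so at least one cell is active by reversibility. In an active cell, $y_i$ changes by $-(v_{il}+\rho_Pv_{il}^2)$. Let $i(P)$ be the row of $P$ with $v_{il}=0$. After the flip, Eq.~\eqref{eq:cells} gives $(W^{\top}\bm y)_j=1-M_j+u_j$ for $j\le k$, where
\begin{equation}
M_j=\sum_{P\text{ active}}\,\sum_{i\in P}v_{ij}v_{il},\qquad
\bm u=\sum_{P\text{ active}}\rho_P\,\bm v_{i(P)} .
\end{equation}
Replacing $\bm\eta$ by $-\bm\eta$ preserves $M_j$ and reverses $\bm u$. Equation~\eqref{eq:inv} therefore gives $|u_j|\le-M_j$ for $j\ne l$. We also have $u_l=0$ and $\sum_jM_j=0$, so $\|\bm u\|_1\le M_l$. On the other hand, Eq.~\eqref{eq:orth} gives $\|\bm u\|_1\ge|\bm u\cdot\bm v_{i(P)}|=k-k_P$ for each active $P$. Hence, for every $\bm\eta$,
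\begin{equation}
\sum_{P\text{ active}}(q_P-1)=M_l\ge\max_{P\text{ active}}(k-k_P)\ge\frac{2k}3 .
\label{eq:active}
\end{equation}

We average Eq.~\eqref{eq:active} over $\bm\eta$. A cell is active with probability $3/4$ if $k_P=3$, and with probability at most $5/8$ if $k_P\ge5$. Because $5(k-1)/8<2k/3$, some cell has $k_P=3$. It follows that
\begin{equation}
\frac34(k-1)\ge\frac34(k-3)+\frac14\cdot\frac{2k}3 ,
\end{equation}
that is, $k\le9$. The only remaining possibility is $k=9$ with four cells and $q_P=k_P=3$. Then $W$ has order 13, and the same cell sizes occur for every choice of row 0.

To exclude this possibility, take a cell $P=\{1,2,3\}$. The zero sets $Z_1,Z_2,Z_3$ of $\bm v_1,\bm v_2,\bm v_3$ partition the first nine columns into triples. Restricted to the zero set of $\bm w_1$, rows 0, 2, and 3 all have support $Z_1$. This support has odd size, so no two of the restrictions are orthogonal. Using row 1 in the role of row 0, we see from Eqs.~\eqref{eq:cells} and \eqref{eq:orth} that they are equal up to sign. The same holds on $Z_2$ and $Z_3$. Thus each $\bm v_i$ is constant on each triple. Up to a common sign, its values on $(Z_1,Z_2,Z_3)$ must be
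\begin{equation}
\bm v_1=(0,1,-1),\qquad\bm v_2=(-1,0,1),\qquad\bm v_3=(1,-1,0).
\end{equation}
Consequently, $\bm w_1+\bm w_0$ and $\bm w_1-\bm w_0$ are congruent modulo 3 to $\bm w_2$ and $\bm w_3$ in some order.

Rows 0 and 1 were arbitrary, so the 27 vectors $\bm0,\pm\bm w_i$ form an additive group $G$ modulo 3. Orthogonality of characters gives
\begin{equation}
\Prob\{W\bm x\equiv\bm0 \ (\mathrm{mod}\ 3)\}
=\frac1{27}\sum_{\bm g\in G}E\left[e^{2\pi\mathrm i\,\bm g\cdot\bm x/3}\right]
=\frac{1+26(-1/2)^9}{27}>0 .
\end{equation}
At such a state, every $h_i$ is an odd multiple of 3. Flipping one input then changes no output, contrary to reversibility.

Every component as in (L) is therefore exceptional. A reversible network satisfies (U) and has $n$ linearly independent rows, so all its columns are saturated. This completes the proof of (A).

\section{State concentration in individual networks}

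We turn to (B). The output determines the $n-m$ inputs read by the exceptional components. Each state thus has at most $2^m$ parents and at most $2^{tm}$ $t$-step ancestors, which gives the upper bound in Eq.~\eqref{eq:main}.

For the lower bound, Jensen's inequality gives
\begin{equation}
\ln S_t\ge\ln S_1\ge E\left[\ln\left|f^{-1}\bm y\right|\right]=n\ln2-H(\bm y),
\end{equation}
where $H$ is the Shannon entropy. Choose a maximal family of disjoint sets of units such that each set has at most $2K$ members and a nonuniform output distribution. Let $b$ be the number of sets.

Each set reads at most $2K^2$ inputs. Its output probabilities, and those of the uniform distribution, are multiples of $2^{-2K^2}$. The total variation distance $\delta$ between the two distributions is therefore at least $2^{-2K^2}$. By Pinsker's inequality, the entropy of the set falls short of its maximum by at least $2\delta^2$. Subadditivity of entropy yields
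\begin{equation}
\ln S_t\ge2b\cdot2^{-4K^2}.
\label{eq:b}
\end{equation}

Delete the $\ell\le2Kb$ rows in these sets. By maximality, the remaining matrix $W'$ satisfies (U). Its $n-\ell$ rows are linearly independent, so taking the trace of the projection onto their span gives
\begin{equation}
\sum_{j=1}^n(1-\pi_j)=\ell .
\end{equation}
In Eq.~\eqref{eq:pi}, $\pi_{T,j}$ is a multiple of $1/[s(k+1)]$ with $1\le s<k+1\le K+1$. Each $\pi_j$ is thus a multiple of $1/(K+1)!$, and at most $\ell(K+1)!$ columns are unsaturated.

Call a column \emph{defective} if it is unsaturated or is read by a deleted row. There are at most $\ell(K+1)!+\ell K\le2\ell(K+1)!$ such columns. By Eq.~\eqref{eq:out}, each column has at most $K^2-1$ neighbors in $W'$, so at most $K^4$ columns lie within distance two of it.

Suppose that no defective column lies within distance two of $j$ in $W'$. By (L) and Sec.~\ref{sec:bound}, the component of $j$ in $W'$ is exceptional, and its columns are $j$ and the neighbors of $j$. No deleted row reads them, so it is also a component of $W$. Exceptional components are square, and hence exactly $m$ columns lie outside them. It follows that
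\begin{equation}
m\le2\ell(K+1)!\,K^4\le4K^5(K+1)!\,b\le2b\cdot2^{3K^2}.
\end{equation}
Together with Eq.~\eqref{eq:b}, this proves (B).

\section{Discussion and conclusions}

We have shown that a threshold network with weights $0$ and $\pm1$ avoids state concentration altogether only when it is assembled from the blocks of Table~\ref{tab}. For a bounded number of inputs and any fixed $t\ge1$, the exponent $c_t$ is positive if and only if $\liminf m/n>0$.

These results connect the two properties compared in Ref.~\cite{AATM}. Robustness is measured there by the probability that a unit responds to the flip of one input. For a vote with $k$ inputs, it equals $\binom{k-1}{(k-1)/2}2^{1-k}$, and the smallest value in Table~\ref{tab} is $5/16$. Every unit with a smaller flip probability is counted in $m$. In our model with bounded $K$, a positive fraction of such units thus guarantees $c_t>0$ for every wiring. At the value $5/16$, direct sums of conference matrices of order 8 have $S_t=1$ for all $t$.

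The exceptional networks also show that the one-step distance law does not determine the exponent. Averaged over pairs of states at a given Hamming distance, the distance between their successors is the same for all networks of $n$ votes with $k$ inputs each. For $k=3$, $5$, or $7$, some of these networks are reversible, whereas those without exceptional components have $c_1>0$.

The weighting of states by their number of ancestors is essential in (B). Take a reversible network of $n-2$ votes with seven inputs each, add two units, and let every original unit also read these two with weight 1. When the two new inputs disagree, they cancel. At least a quarter of all states therefore have a parent. Nevertheless, $m\ge n-2$, and $S_1$ grows exponentially if the new units also have boundedly many inputs. The exponent of Ref.~\cite{AATM} detects a concentration that the growth rate of the image of $f$ misses.

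Two restrictions should be kept in mind. First, the bound of seven inputs depends on the nonzero weights having equal magnitude. For $n\ge3$, the matrix $(n-1)I-J$ with zero thresholds exchanges the two constant states and fixes all the others, although every unit depends on all $n$ inputs. Second, (A) holds at every density of connections, but the constant in (B) is very small and decreases rapidly with $K$. When the number of inputs grows with $n$, our argument proves irreversibility but does not establish a positive exponent.

\end{document}
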